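\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wk}[1]{\big[\,#1\,\big]}

\begin{document}

\title{On functional least squares in subspaces chosen\\ without knowing the covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the functional linear model with scalar response, least squares on subspaces of growing
dimension can diverge, even with infinitely many data. We determine when the subspaces can be
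chosen in advance so that this happens for no injective covariance of the regressor.
A deterministic choice fails for every slope outside the linear span of the subspaces. A random
choice can succeed. If the subspaces are spanned by independent Gaussian functions, the least
squares solutions converge in probability for every injective covariance exactly when the slope
lies in the Cameron--Martin space of these functions. Every other random choice is dominated by a
Gaussian one. In particular, the Sobolev class $H^s$ on an interval can be recovered in this way if
and only if $s>1/2$. The main tool is a dimension-free weak-type inequality for oblique projections
onto Gaussian subspaces. For fully observed i.i.d.\ curves with finite second moment and slopes in
the Cameron--Martin space, it also gives a data-driven dimension for which the identifiable part of
the slope is consistently estimated. Under a polynomial link condition and a fourth moment bound,
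the same estimator attains the minimax rate in probability.
\end{abstract}

\noindent\textbf{Keywords:} Functional regression, Least squares projection, Random subspaces,
Universal consistency

\section{Introduction}

Many regression problems have a curve as explanatory variable and a number as response. An
absorbance spectrum is used to predict a chemical concentration, or a temperature profile to
predict the annual rainfall (see \cite{RS}). The basic model for such data is
\begin{equation}\label{eq:model}
y_i=\int_T x_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n .
\end{equation}
Recovering the slope $\beta$ is an ill-posed problem. The simplest remedy is to run ordinary least
squares in a subspace of dimension $d$, and to let $d$ grow with $n$. The subspace is spanned either
by principal components, which depend on the covariance $\Gamma$ of the curves (see \cite{HH,HK}),
or by a basis fixed in advance, such as splines or trigonometric functions.

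The second choice is less safe than it looks. Ghiglietti, Ieva, Paganoni and Aletti \cite{GIPA}
showed that the estimator in a fixed subspace need not converge to the orthogonal projection of
$\beta$, and that its asymptotic bias can be unbounded in $d$. They restore convergence by a further
projection on principal components, whose number depends on $\beta$. For inverse problems the same
instability goes back to Seidman \cite{Seid}. Convergence theorems for least squares on prescribed
subspaces therefore assume that these are compatible with $\Gamma$, through link conditions
\cite{CJ}, approximation and inverse inequalities \cite{Nat}, or bounds on angles (see the review
\cite{Kin}). All of these are assumptions on the unknown covariance.

In this work we ask whether the subspaces can be chosen in advance so that no such assumption is
needed. Theorem~\ref{thm:main} gives a complete answer. A deterministic choice works for all
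injective covariances only on finite combinations of its own elements. The span of $d$ independent
Gaussian functions works, in probability, exactly on their Cameron--Martin space. Any random choice
works on at most a Cameron--Martin space. For example, unpenalized regression on $d$ independent
Brownian paths with standard normal starting values recovers every slope in $H^1[0,1]$, whatever the
injective covariance, while no choice made in advance does this for $H^{1/2}[0,1]$. We also give a
data-driven dimension, and we show that not knowing $\Gamma$ can cost half a derivative in the bias.

Least squares on Gaussian subspaces, including spans of Brownian paths, was studied by Maillard and
Munos \cite{MM}. Their bounds, like those of \cite{THM}, concern the prediction error, which does
not detect the instability above. The resemblance of random projection to ridge regression is known
in proportional asymptotics \cite{Bach,LPJBT}. Those results do not cover an arbitrary fixed
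operator, for which the error can have Cauchy tails and does not concentrate. A square summability
threshold also appears in \cite{HKNPU}, for a different problem, in which the measurements are
Gaussian and there is no operator to invert. The negative part of our result is in the spirit of
\cite{Seid,GIPA}. To our knowledge, the positive part, the inequality behind it
(Theorem~\ref{thm:key}) and the resulting characterization are new.

Section~\ref{sec:model} introduces the setting and states the main theorem.
Section~\ref{sec:finite} studies the estimator in a Gaussian subspace of finite dimension.
Section~\ref{sec:large} lets the dimension grow, proves the main theorem and makes a comparison with
principal components. Auxiliary results are in Appendices~\ref{app:weak} and~\ref{app:generic}, and
the rate of convergence is proved in Appendix~\ref{app:rate}.

\section{Model setting and least squares estimation}\label{sec:model}

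Let $T$ be a compact interval and $H=L^2(T)$, with inner product $\ip{\cdot}{\cdot}$ and norm
$\|\cdot\|$. A \emph{covariance} is a positive semidefinite trace class operator on $H$, and
$\preceq$ is the usual order on self-adjoint operators. In \eqref{eq:model} the curves are fully
observed i.i.d.\ copies of a process $X$ with $\E X=0$ and $\E\|X\|^2<\infty$. The errors are
i.i.d.\ with mean zero and variance $\sigma^2$, and are independent of the curves. We write
$\Gamma=\E[X\otimes X]$ and $\|f\|_\Gamma^2=\ip{\Gamma f}{f}$. Let $S$ be the closure of the range of
$\Gamma$, and let $P_D$ denote the orthogonal projection on a closed subspace $D$. Only $P_S\beta$ is
determined by the law of the data, and $S=H$ when $\Gamma$ is injective.

As in \cite{GIPA}, a finite dimensional subspace $D$ is \emph{identifiable} if
$D\cap S^\perp=\{0\}$. In this case the estimator
\[
\widehat\beta_n^D=\arg\min_{b\in D}\sum_{i=1}^n\big(y_i-\ip{x_i}{b}\big)^2
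\]
converges almost surely, as $n\to\infty$, to the oblique projection
\[
Q_D^\Gamma\beta=\arg\min_{b\in D}\|\beta-b\|_\Gamma .
\]

\subsection{Subspaces chosen in advance}

A \emph{sieve} is a sequence $(D_d)_{d\ge1}$, where $D_d$ is spanned by $d$ linearly independent
random elements of $H$. It is independent of the data, and its law does not depend on $\Gamma$ or
$\beta$. It may be deterministic, and it need not be nested. We write $P_d=P_{D_d}$ and
$Q_d=Q^\Gamma_{D_d}$. The slopes that the sieve recovers without any compatibility assumption form
the set
\[
\U=\big\{\beta\in H:\ \|Q_d\beta-\beta\|\to0\text{ in probability, for every injective covariance }\Gamma\big\}.
\]

Let $C$ be an injective covariance, chosen by the statistician. The \emph{Gaussian sieve} with
covariance $C$ is
\[
D_d=\spn\{w_1,\dots,w_d\},\qquad w_1,w_2,\dots\ \text{i.i.d.\ }N(0,C).
\]
Its Cameron--Martin space is $H_C=C^{1/2}H$, with norm $\|C^{1/2}h\|_{H_C}=\|h\|$. For instance, if
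$w_i$ is a Brownian motion on $[0,1]$ with a standard normal starting value, then $H_C=H^1[0,1]$.

\begin{thm}\label{thm:main}
\begin{itemize}
\item[(a)] For a deterministic sieve, $\U\subseteq\spn\bigcup_dD_d$, with equality if the sieve is
nested.
\item[(b)] For the Gaussian sieve with covariance $C$, $\U=H_C$.
\item[(c)] For every sieve there is an injective covariance $C$ such that $\U\subseteq H_C$.
\end{itemize}
Consequently, a set of slopes is contained in $\U$ for some sieve if and only if it is contained in
$H_C$ for some injective covariance $C$. For the Sobolev space $H^s(T)$, $s>0$, this holds if and only
if $s>1/2$, and the sieve is never deterministic.
\end{thm}

The theorem concerns the limits $Q_d\beta$. Its counterparts for the estimator itself are
Theorem~\ref{thm:div}(ii) on the negative side and Theorem~\ref{thm:cons}(ii) on the positive side.

\section{Properties of least squares in finite Gaussian subspaces}\label{sec:finite}

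In this section $D_d$ is the Gaussian sieve. The error may have no finite moments, so we measure a
real random variable $V$ by
\[
\wk{V}=\sup_{t>0}\ t\,\PP(|V|>t).
\]
The properties of this quantity that we need are in Lemma~\ref{lem:weak}. The letter $K$ denotes
an absolute constant, which may change from line to line.

\subsection{A dimension-free bound for oblique projections}

The operator norm of $Q_d$ need not stay bounded in probability as $d$ grows. The next theorem
shows that, in suitable coordinates, each of its matrix entries does.

\begin{thm}\label{thm:key}
Let $G$ be an $N\times d$ matrix of independent standard normal variables, let $M$ be a positive
semidefinite $N\times N$ matrix of rank at least $d$, and put $Z=I-G(G^TMG)^{-1}G^TM$. Then
\[
\wk{v^TZh}\le5\,\|v\|\,\|h\|\qquad\text{for all }v,h\in\R^N .
\]
\end{thm}

\begin{proof}
If $N=1$ then $Z=0$, so assume $N\ge2$. Put $q(G)=\det(G^TMG)$, which is almost surely positive.
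For any $N\times N$ matrix $A$, Jacobi's formula gives
\begin{equation}\label{eq:jacobi}
\frac12\,\frac{\partial}{\partial s}\log q(e^{sA}G)\Big|_{s=0}=\tr\big((I-Z)A\big).
\end{equation}
By the Cauchy--Binet formula, $q(G)=\|\omega\|^2$, where the vector $\omega$ is a linear function,
determined by $M$, of the $d\times d$ minors of $G$. If $O$ is orthogonal, replacing $(G,M)$ by
$(OG,OMO^T)$ preserves the law of $G$ and turns $Z$ into $OZO^T$. Bounds on the entries of $Z$ that
are valid for all $M$ therefore hold in every orthonormal basis.

\emph{Diagonal entries.} The minors are affine functions of the first row $g$ of $G$. Thus
$\omega=\omega_0+Bg$, where $\omega_0$ and $B$ depend on the other rows only. Taking $A=e_1e_1^T$ in
\eqref{eq:jacobi} gives $1-Z_{11}=\ip{\omega}{Bg}/\|\omega\|^2$, that is,
$Z_{11}=\ip{\omega}{\omega_0}/\|\omega\|^2$. This vanishes if $\omega_0=0$. Otherwise
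\[
|Z_{11}|\le\frac{\|\omega_0\|}{\|\omega\|}\le\frac{\|\omega_0\|^2}{|\ip{\omega}{\omega_0}|}
=\frac1{|1+\xi|},\qquad \xi=\frac{\ip{Bg}{\omega_0}}{\|\omega_0\|^2}.
\]
Given the other rows, $\xi$ is a centred normal variable. By Lemma~\ref{lem:weak}(iii),
\begin{equation}\label{eq:diag}
\PP(|Z_{11}|>t)\le1/t .
\end{equation}

\emph{Antisymmetric part.} Take $A=e_1e_2^T-e_2e_1^T$, so that $G_\theta=e^{\theta A}G$ is obtained by
rotating the first two rows. A minor that contains both or neither of these rows does not depend on
$\theta$, and the other minors are linear in $(\cos\theta,\sin\theta)$. Hence $q(G_\theta)$ is a
nonnegative trigonometric polynomial of degree at most two. By the Fej\'er--Riesz theorem,
\[
q(G_\theta)=c\,\big|e^{i\theta}-r_1e^{i\phi_1}\big|^2\,\big|e^{i\theta}-r_2e^{i\phi_2}\big|^2
\]
for some $c>0$, $r_l\ge0$ and $\phi_l\in\R$ depending on $G$. Since $1+r^2\ge2r$,
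\[
\Big|\frac{\partial}{\partial\theta}\log|e^{i\theta}-re^{i\phi}|\Big|
=\frac{r\,|\sin(\theta-\phi)|}{1+r^2-2r\cos(\theta-\phi)}\le\frac12\Big|\cot\frac{\theta-\phi}2\Big| .
\]
By \eqref{eq:jacobi}, the value of $|Z_{12}-Z_{21}|$ at $G_\theta$ is then at most
$\max_{l}|\cot((\theta-\phi_l)/2)|$. Now let $\theta$ be uniform on $[0,2\pi]$ and independent of $G$.
Then $G_\theta$ has the law of $G$, and each cotangent is a standard Cauchy variable. Therefore
\begin{equation}\label{eq:anti}
\PP(|Z_{12}-Z_{21}|>t)\le4/(\pi t).
\end{equation}

\emph{General entries.} For unit vectors $v,h$ there is an orthonormal basis in which
$v=ae_1+be_2$ and $h=ae_1-be_2$, with $a^2+b^2=1$. Then
\[
|v^TZh|=|a^2Z_{11}-b^2Z_{22}-ab(Z_{12}-Z_{21})|\le\max\{|Z_{11}|,|Z_{22}|\}+\tfrac12|Z_{12}-Z_{21}| .
\]
Applying \eqref{eq:diag} and \eqref{eq:anti} at the level $2t/3$, we obtain
$\PP(|v^TZh|>t)\le(3+6/\pi)/t\le5/t$.
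\end{proof}

\begin{rem}
The tail $1/t$ cannot be improved. If $N>d$ and $M$ is the projection on the first $d$ coordinates,
then $Z_{d+1,1}$ is a standard Cauchy variable. For this reason our convergence statements are in
probability and not in mean. Obtaining Cauchy laws from cotangents of a uniform angle is a classical
device, see \cite{PW,PM}.
\end{rem}

\subsection{The asymptotic bias}\label{sec:bias}

Let $\Gamma$ have rank at least $d$. The operator $M=C^{1/2}\Gamma C^{1/2}$ has the same rank. Let
$\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, put $\tau_k=\sum_{j>k}\mu_j$, and define
\begin{equation}\label{eq:defs}
\kappa_d=\min_{0\le k\le d}\frac{\tau_k}{d-k+1}\le\frac{\tr M}{d+1},\qquad\quad
\Sigma_\kappa=\kappa\,C^{1/2}(M+\kappa)^{-1}C^{1/2}\quad(\kappa>0).
\end{equation}
The operator $\Sigma_\kappa$ increases with $\kappa$. It is the posterior covariance for the prior
$N(0,C)$ when $\Gamma^{1/2}\beta$ is observed in white noise of variance $\kappa$. If $k$ attains the
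minimum in \eqref{eq:defs}, then
\begin{equation}\label{eq:level}
\mu_{d+1}\le\mu_{k+1}\le\kappa_d .
\end{equation}
This is clear for $k=d$. For $k<d$ it follows by rearranging
$\tau_k/(d-k+1)\le(\tau_k-\mu_{k+1})/(d-k)$.

Define $W:\R^d\to H$ by $Wa=\sum_ia_iw_i$. For $k\le\operatorname{rank}\Gamma$, take an orthonormal basis
$(\psi_j)$ of $H$ whose first $k$ elements are eigenvectors of $M$ for $\mu_1,\dots,\mu_k$. We can write
$w_i=\sum_jg_{ji}C^{1/2}\psi_j$, with independent standard normal $g_{ji}$. Let
$\Psi_k=(\psi_1,\dots,\psi_k):\R^k\to H$, $\Pi_k=\Psi_k\Psi_k^*$,
$\Lambda_k=\operatorname{diag}(\mu_1,\dots,\mu_k)$ and $G_k=(g_{ji})_{j\le k,\,i\le d}$. Then
\begin{equation}\label{eq:split}
W=C^{1/2}\Psi_kG_k+W_k',\qquad W^*\Gamma W\succeq G_k^T\Lambda_kG_k,
\end{equation}
where $W_k'$ is independent of $G_k$ and has i.i.d.\ $N(0,C^{1/2}(I-\Pi_k)C^{1/2})$ columns. Taking
$k=d$ shows that $D_d$ is almost surely identifiable, with no knowledge of $S$, and that
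$Q_d=W(W^*\Gamma W)^{-1}W^*\Gamma$.

\begin{thm}\label{thm:bias}
Let $\Gamma$ be any covariance of rank at least $d$, let $\beta\in H_C$, and let $L$ be a bounded
operator on $H$. For every $\kappa>0$ with $\kappa\ge\kappa_d$,
\[
\wk{\|L(Q_d\beta-\beta)\|}\le K\,\|\beta\|_{H_C}\,\big(\tr L\Sigma_\kappa L^*\big)^{1/2}.
\]
\end{thm}

\begin{proof}
Write $\beta=C^{1/2}h$ and $z=\beta-Q_d\beta$.

\emph{Linear functionals.} We claim that
\begin{equation}\label{eq:functional}
\wk{\ip uz}\le5\,\|h\|\,\|C^{1/2}u\|\qquad\text{for all }u\in H .
\end{equation}
Take the basis $(\psi_j)$ above with $k=d$, and truncate the expansions of $h$ and of the $w_i$ at
$j=N\ge d$. Then $\ip uz$ becomes $v^TZh$ as in Theorem~\ref{thm:key}, for the matrix
$(\ip{M\psi_j}{\psi_l})_{j,l\le N}$ and the vectors of the first $N$ coordinates of $C^{1/2}u$ and $h$.
Since $W^*\Gamma W$ is invertible, these variables converge almost surely to $\ip uz$ as
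$N\to\infty$. Fatou's lemma gives \eqref{eq:functional}.

\emph{Prediction error.} We use a comparison vector, as is usual in randomized linear algebra
\cite{HMT}. For $k\le d$ let $a_0=G_k^+\Psi_k^*h$, where $G_k^+$ is the pseudoinverse and $a_0=0$ if
$k=0$. By \eqref{eq:split}, $\beta-Wa_0=C^{1/2}(I-\Pi_k)h-W_k'a_0$. The first term has $\Gamma$-norm at
most $\sqrt{\mu_{k+1}}\|h\|$, and $\E[\|W_k'a_0\|_\Gamma^2\mid G_k]=\tau_k\|a_0\|^2$. By
Lemma~\ref{lem:weak}(i), (ii) and (v),
\begin{equation}\label{eq:compare}
\wk{\|a_0\|}\le\frac{2\|h\|}{\sqrt{d-k+1}},\qquad
\wk{\|\beta-Wa_0\|_\Gamma}\le K\|h\|\Big(\mu_{k+1}+\frac{\tau_k}{d-k+1}\Big)^{1/2}.
\end{equation}
Since $\|z\|_\Gamma\le\|\beta-Wa_0\|_\Gamma$, the minimizing $k$ and \eqref{eq:level} give
$[\,\|z\|_\Gamma]\le K\|h\|\sqrt\kappa$.

\emph{Conclusion.} Put $F=\Sigma_\kappa/\kappa$ and $B=I-F\Gamma$. Then
$F\Gamma F=C^{1/2}M(M+\kappa)^{-2}C^{1/2}\preceq F$ and $BC^{1/2}=\kappa C^{1/2}(M+\kappa)^{-1}$. Hence,
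for every $f\in H$,
\begin{equation}\label{eq:ridge}
\|Lf\|\le\big(\|L\Sigma_\kappa L^*\|/\kappa\big)^{1/2}\|f\|_\Gamma+\|LBf\|,
\qquad BCB^*\preceq\Sigma_\kappa .
\end{equation}
Take $f=z$. The first term is controlled by the previous step. For the second,
\eqref{eq:functional} gives $[\ip x{LBz}]\le5\|h\|\,\|C^{1/2}B^*L^*x\|$ for every $x\in H$.
Lemma~\ref{lem:weak}(vi) then yields $[\,\|LBz\|\,]\le40\|h\|(\tr L\Sigma_\kappa L^*)^{1/2}$.
\end{proof}

\subsection{A bias-variance trade off and the choice of the dimension}

Let $\widehat\Gamma=n^{-1}\sum_ix_i\otimes x_i$, and mark with a hat the quantities of
Section~\ref{sec:bias} computed from $\widehat\Gamma$. The nonzero $\widehat\mu_j$ are the nonzero
eigenvalues of the $n\times n$ matrix $(\ip{Cx_i}{x_l}/n)_{i,l}$. With $1/0=\infty$, define
\begin{equation}\label{eq:rule}
\widehat d_n=\max\Big\{d\ge0:\ \sum_{j\le d}\frac1{\widehat\mu_j}\le n\Big\},\qquad
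\widehat\beta_n=\widehat\beta_n^{\,D_{\widehat d_n}},
\end{equation}
where $\widehat\beta_n=0$ if $\widehat d_n=0$. This is an unpenalized least squares estimator, and its
subspace depends on the data only through its dimension. The next bound requires nothing of the
curves.

\begin{thm}\label{thm:sample}
Fix any $x_1,\dots,x_n\in H$ with $\widehat d_n\ge1$, and put
$\widehat\kappa=\max\{\widehat\kappa_{\widehat d_n},1/n\}$. For $\beta\in H_C$ and bounded $L$, with
probability taken over the sieve and the errors,
\[
\wk{\|L(\widehat\beta_n-\beta)\|}\le K\big(\|\beta\|_{H_C}+\sigma\big)
\big(\tr L\widehat\Sigma_{\widehat\kappa}L^*\big)^{1/2}.
\]
\end{thm}

\begin{proof}
We omit the hats on $\Gamma,M,\mu_j,\kappa,\Sigma$, and write $d=\widehat d_n$ and
$\mathcal R=\tr L\Sigma_\kappa L^*$. The rank of $\Gamma$ is at least $d$, and
\begin{equation}\label{eq:noise}
\widehat\beta_n=Q_d\beta+\nu,\qquad \nu=W(W^*\Gamma W)^{-1}W^*\,\frac1n\sum_i\epsilon_ix_i .
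\end{equation}
Theorem~\ref{thm:bias} handles $Q_d\beta-\beta$. By the inequality in \eqref{eq:split},
\[
\E\big[\|L\nu\|^2\mid W\big]=\frac{\sigma^2}n\tr\big(LW(W^*\Gamma W)^{-1}W^*L^*\big)
\le\frac{\sigma^2}n\big\|LWG_d^{-1}\Lambda_d^{-1/2}\big\|_\HS^2 .
\]
Put $U=\|G_d^{-1}\Lambda_d^{-1/2}\|_\HS$. Since $WG_d^{-1}=C^{1/2}\Psi_d+W_d'G_d^{-1}$, averaging over
$W_d'$ gives
\[
\E\big[\|L\nu\|^2\mid G_d\big]\le\sigma^2\sum_{j\le d}\frac{\|LC^{1/2}\psi_j\|^2}{n\mu_j}
+\frac{\sigma^2U^2}{n}\,\big\|LC^{1/2}(I-\Pi_d)\big\|_\HS^2 .
\]
For $j\le d$ we have $n\mu_j\ge1$ and $n\kappa\ge1$, so $1/(n\mu_j)\le2\kappa/(\mu_j+\kappa)$. By
\eqref{eq:level}, $I-\Pi_d\preceq2\kappa(M+\kappa)^{-1}$. The right-hand side is therefore at most
$2\sigma^2\mathcal R\,(1+U^2/n)$. By Lemma~\ref{lem:weak}(v) and (vi),
$[U]\le16(\sum_{j\le d}1/\mu_j)^{1/2}\le16\sqrt n$. Lemma~\ref{lem:weak}(i) and (ii) now give
$[\,\|L\nu\|\,]\le K\sigma\sqrt{\mathcal R}$.
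\end{proof}

\section{Estimation in subspaces of growing dimension}\label{sec:large}

\subsection{Instability of general sieves}

We return to an arbitrary sieve. We say that $\beta$ \emph{escapes} the sieve if, for every $d\ge1$
and $\delta>0$, there is a deterministic $u\in H$ such that
\begin{equation}\label{eq:escape}
\PP\Big(\max_{j\le d}\|P_ju\|<\delta\,|\ip u\beta|\Big)>1-\delta .
\end{equation}
Such a $u$ detects $\beta$ but is almost invisible from the subspaces. In the example of \cite{GIPA}
the eigenvalues decay very fast and the bias vanishes for even $d$. Neither feature is needed.

\begin{thm}\label{thm:div}
Suppose that $\beta$ escapes the sieve, and let $\alpha>1$. There is an injective covariance $\Gamma$,
with eigenvalues $\lambda_k\asymp k^{-\alpha}$, for which the following hold.
\begin{itemize}
\item[(i)] Almost surely, $\|Q_d\beta\|\ge2^d$ for all large $d$.
\item[(ii)] If $X\sim N(0,\Gamma)$ and the errors are normal, then
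\[
\lim_{\delta\to0}\ \sup_n\ \PP\Big(\min_{1\le d\le n}\|\widehat\beta_n^{D_d}-\beta\|\le\delta\Big)=0 .
\]
Thus no choice of the dimension is consistent, not even one that uses $\beta$.
\end{itemize}
\end{thm}

\begin{proof}
We construct $\Gamma=\sum_jt_j\,u_j\otimes u_j$ by induction, with unit vectors $u_j$ and $t_j>0$. At
each step we require $(u_1,\dots,u_j)$ to be in \emph{general position}: almost surely,
$P_du_1,\dots,P_du_j$ are linearly independent for every $d\ge j$. By Lemma~\ref{lem:generic}, this
leaves a dense set of choices for $u_j$ in the unit sphere.

Once $\Gamma_d=\sum_{j\le d}t_ju_j\otimes u_j$ is defined, let $\ell_d>0$ be the smallest eigenvalue of
$P_d\Gamma_dP_d$ on $D_d$, and put $b_d=Q_{D_d}^{\Gamma_d}\beta$. By general position,
$\ip{u_j}{b_d}=\ip{u_j}\beta$ for $j\le d$, so that
\begin{equation}\label{eq:interp}
|\ip{u_j}\beta|\le\|P_du_j\|\,\|b_d\|,\qquad j\le d .
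\end{equation}
Fix a number $\eta_d>0$ with $\PP(\eta_d\|\beta-b_d\|>\ell_d)\le2^{-d}$. All later terms will satisfy
\begin{equation}\label{eq:small}
t_j\,\E\|P_du_j\|<4^{-j}\eta_d,\qquad d<j .
\end{equation}
Let $(v_k)$ be dense in the unit sphere and let $(e_m)$ be an orthonormal basis. For $k=1,2,\dots$ we
make three choices.
\begin{itemize}
\item[(1)] Choose $u_{3k-2}$ satisfying \eqref{eq:escape} with $d=3k$ and $\delta=8^{-k-1}$. This
condition is invariant under scaling and, by Fatou's lemma, open in $u$.
\item[(2)] Choose $u_{3k-1}$ within distance $1/k$ of $v_k$.
\item[(3)] Put $t_{3k}=k^{-\alpha}$, and choose $u_{3k}$ within distance $2^{-k-1}$ of some $e_{m_k}$,
with $m_k>m_{k-1}$. Since $\E\|P_de_m\|\to0$ as $m\to\infty$, \eqref{eq:small} holds if $m_k$ is large
and $u_{3k}$ is close enough to $e_{m_k}$.
\end{itemize}
In (1) and (2) we take $t_j\le2^{-j}$, small enough for \eqref{eq:small}.

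The operator $\Gamma$ has finite trace, and it is injective by (2). The map sending $x\in\ell^2$ to
$\sum_kx_ku_{3k}$ is within distance $1/2$ of an isometry. So the terms of type (3) sum to an operator
whose $k$-th eigenvalue lies between $k^{-\alpha}/4$ and $9k^{-\alpha}/4$. The other terms sum to an
operator whose $k$-th eigenvalue is at most $2^{1-k}$. Weyl's inequalities give
$\lambda_k\asymp k^{-\alpha}$.

(i) The normal equations give $P_d\Gamma(Q_d\beta-b_d)=P_d(\Gamma-\Gamma_d)(\beta-b_d)$. Hence
\[
\|Q_d\beta-b_d\|\le\|P_d(\Gamma-\Gamma_d)\|\,\|\beta-b_d\|/\ell_d .
\]
By \eqref{eq:small}, $\PP(\|P_d(\Gamma-\Gamma_d)\|>\eta_d)\le4^{-d}$. Thus $\|Q_d\beta-b_d\|\le1$ outside an
event of probability $2^{-d}+4^{-d}$. By (1) and \eqref{eq:interp}, $\|b_d\|>8^{k+1}\ge2^d+1$ for
$d=3k-2,3k-1,3k$, outside an event of probability $8^{-k-1}$. The Borel--Cantelli lemma gives (i).

(ii) Condition on the sieve and let $d\le n$. The residual $y_i-\ip{x_i}{Q_d\beta}$ is uncorrelated
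with $P_dx_i$, hence independent of it. So, given $P_dx_1,\dots,P_dx_n$, the estimator
$\widehat\beta_n^{D_d}$ is Gaussian with mean $Q_d\beta$. Applying Lemma~\ref{lem:weak}(iii) to its
component along $Q_d\beta$, we get
\[
\PP\Big(\min_{d_0\le d\le n}\|\widehat\beta_n^{D_d}-\beta\|\le1\ \Big|\ (D_d)\Big)
\le\sum_{d\ge d_0}\frac{\|\beta\|+1}{\|Q_d\beta\|}.
\]
The right-hand side does not depend on $n$, and by (i) it tends to zero almost surely as
$d_0\to\infty$. For each of the finitely many $d<d_0$, the error is at least the distance from $\beta$
to $D_d$. This distance is almost surely positive: on the event $\{\beta\in D_d\}$ we have
$|\ip u\beta|\le\|P_du\|\|\beta\|$, so \eqref{eq:escape} forces this event to be null. This proves (ii).
\end{proof}

\subsection{Gaussian subspaces for consistent estimation}

\begin{thm}\label{thm:cons}
Consider the Gaussian sieve with covariance $C$, and let $\beta\in H_C$.
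\begin{itemize}
\item[(i)] For every covariance $\Gamma$ of infinite rank, $\|P_S(Q_d\beta-\beta)\|\to0$ in probability
as $d\to\infty$.
\item[(ii)] For every law of $X$ with $\E X=0$ and $\E\|X\|^2<\infty$, the estimator \eqref{eq:rule}
satisfies $\|P_S(\widehat\beta_n-\beta)\|\to0$ in probability as $n\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
As $\kappa\to0$, $\kappa(M+\kappa)^{-1}$ converges strongly to the projection on $\ker M$, and $C^{1/2}$
maps $\ker M$ into $S^\perp$. Since $C^{1/2}$ is Hilbert--Schmidt,
\begin{equation}\label{eq:vanish}
\tr P_S\Sigma_\kappa P_S\to0\qquad(\kappa\to0).
\end{equation}
As $\kappa_d\to0$ by \eqref{eq:defs}, (i) follows from Theorem~\ref{thm:bias} with $L=P_S$.

For (ii) we may assume $\Gamma\ne0$. By the strong law of large numbers, $\widehat M\to M$ almost surely
in trace norm, and so $\widehat\mu_j\to\mu_j$ for every $j$. If $\Gamma$ has infinite rank, then
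$\widehat d_n\to\infty$ and $\widehat\kappa\to0$ by \eqref{eq:defs}. If $\Gamma$ has finite rank, then
eventually $\widehat d_n$ equals this rank and $\widehat\kappa=1/n$. In both cases, for every fixed
$\kappa>0$,
\[
\limsup_n\ \tr P_S\widehat\Sigma_{\widehat\kappa}P_S\le\lim_n\ \tr P_S\widehat\Sigma_\kappa P_S
=\tr P_S\Sigma_\kappa P_S\qquad\text{a.s.}
\]
By \eqref{eq:vanish} the left-hand side is zero. Apply Theorem~\ref{thm:sample} conditionally on the
curves, and then dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:div}, a slope that escapes the sieve is not in $\U$.

(a) If $\beta\notin\spn\bigcup_dD_d$, its component orthogonal to $D_1+\dots+D_d$ satisfies
\eqref{eq:escape}. If the sieve is nested and $\beta\in D_{d_0}$, then $Q_d\beta=\beta$ for $d\ge d_0$.

For the other two parts, note that $\beta\in H_C$ if and only if $|\ip u\beta|\le c\|C^{1/2}u\|$ for some
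$c$ and all $u$, by the Riesz representation theorem. So if $\beta\notin H_C$, there are vectors $u_m$
with
\begin{equation}\label{eq:um}
\ip{u_m}\beta=1,\qquad\|C^{1/2}u_m\|\to0 .
\end{equation}

(b) Theorem~\ref{thm:cons}(i) gives $H_C\subseteq\U$. If $\beta\notin H_C$, then
$\E\|W^*u_m\|^2=d\,\|C^{1/2}u_m\|^2\to0$. Hence $P_du_m=W(W^*W)^{-1}W^*u_m\to0$ in probability for every
$d$, and $\beta$ escapes.

(c) We adapt the classical argument which places the admissible shifts of a measure in the range of
a Hilbert--Schmidt operator (see \cite{Sko}). The operator $\E P_d$ has trace $d$. Let $C$ be the sum of
$\sum_dd^{-1}2^{-d}\,\E P_d$ and of any injective covariance. If $\beta\notin H_C$, then \eqref{eq:um}
gives $\E\|P_du_m\|^2\le d\,2^d\|C^{1/2}u_m\|^2\to0$ for every $d$, and $\beta$ escapes.

The statement on sets follows from (b) and (c). The embedding $\iota:H^s(T)\to H$ has dense range and
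singular values of order $j^{-s}$. If $s>1/2$, then $C=\iota\iota^*$ is an injective covariance with
$H_C=H^s(T)$. Conversely, if $H^s(T)\subseteq H_C$, the closed graph theorem gives $\iota=C^{1/2}A$ with
$A$ bounded. Then $\iota$ is Hilbert--Schmidt, so $s>1/2$. Finally, $H^s(T)$ has no countable algebraic
basis, so (a) excludes deterministic sieves.
\end{proof}

\begin{rem}
Section~\ref{sec:bias} and Theorem~\ref{thm:cons}(i) use only that $\Gamma$ is positive and bounded.
Taking $\Gamma=A^*A$, the least squares projection method on Gaussian subspaces converges in
probability for every equation $A\beta=y$ with $A$ bounded and injective and $\beta\in H_C$.
\end{rem}

\subsection{A comparison with principal components}

On the span of the first $d$ eigenfunctions of $\Gamma$, the operator $Q_D^\Gamma$ is the orthogonal
projection. For injective $\Gamma$ it therefore converges on all of $H$, which by
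Theorem~\ref{thm:main} no sieve can do. This supports the advice of \cite{GIPA} to use principal
components when nothing is known about $\beta$. For smooth slopes, the advantage can be measured.

\begin{prop}\label{prop:price}
Let $Ce_j=c_je_j$ for an orthonormal basis $(e_j)$, with $c_1\ge c_2\ge\cdots>0$, and put
$\varrho_d^2=\sum_{j\ge d}c_j$. For every random subspace $D$ of dimension $d$ there are an injective
covariance $\Gamma$ and a slope with $\|\beta\|_{H_C}\le1$ such that
\begin{itemize}
\item[(i)] $\PP\big(\|Q_D^\Gamma\beta-\beta\|\ge\varrho_d/3-\sqrt{c_d}\,\big)\ge1/2$;
\item[(ii)] $\tr\Sigma_{\kappa_d}\le2\varrho_d^2$;
\item[(iii)] the projection on the first $d$ eigenfunctions of $\Gamma$ has error at most $2\sqrt{c_d}$ on
the whole unit ball of $H_C$.
\end{itemize}
\end{prop}

Let $c_j=j^{-2s}$, let $d$ be large, and consider the covariances satisfying (ii) and (iii). On this
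class principal components have bias $O(d^{-s})$. Every subspace chosen in advance has worst case bias
at least of order $d^{1/2-s}$, and by Theorem~\ref{thm:bias} the Gaussian subspace attains this order
in probability.

\begin{proof}
Here $o(1)$ refers to $\delta\to0$, with $d$ fixed. By Lemma~\ref{lem:generic}, choose
$u_1,\dots,u_{d-1}$ in general position for $D$, with $\|u_i-e_i\|\le\delta$. Let $w$ be a unit vector
spanning $D\cap\{u_1,\dots,u_{d-1}\}^\perp$. Since $\sum_{N\ge d}\E\ip w{e_N}^2\le1$, some $N\ge d$
satisfies $\E\ip w{e_N}^2\le c_N/\varrho_d^2$. Add $u_d$ in general position, with
$\|u_d-e_N\|\le\delta\sqrt{c_N}$.

Let $\Pi$ be the projection on $\{C^{1/2}u_1,\dots,C^{1/2}u_{d-1}\}^\perp$. It is within $o(1)$ of the
projection on $\{e_1,\dots,e_{d-1}\}^\perp$. Put $\beta=C^{1/2}\Pi e_N$. Then $\|\beta\|_{H_C}\le1$,
$\|\beta\|\le\sqrt{c_d}+o(1)$ and $\ip{u_i}\beta=0$ for $i<d$. Moreover
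$\ip{e_N}\beta=\sqrt{c_N}\|\Pi e_N\|^2$, so $\ip{u_d}\beta=\sqrt{c_N}(1+o(1))$. For
$\Gamma_0=\sum_{i\le d}u_i\otimes u_i$ we have
\[
Q_D^{\Gamma_0}\beta=\frac{\ip{u_d}\beta}{\ip{u_d}w}\,w .
\]
By Markov's inequality, $|\ip{u_d}w|\le2\sqrt{c_N}(1/\varrho_d+\delta)$ with probability at least $3/4$.
On this event the error is at least $\varrho_d/2-\sqrt{c_d}-o(1)$.

Fix a small $\delta$, put $\Gamma=\Gamma_0+\eta C$ and let $\eta\to0$. Then
$Q_D^\Gamma\beta\to Q_D^{\Gamma_0}\beta$ almost surely, which gives (i). Next,
$\kappa_d\le\tau_d\le\eta\tr C^2\to0$ and $M\succeq C^{1/2}\Gamma_0C^{1/2}$. Hence
$\limsup\tr\Sigma_{\kappa_d}\le\tr C\Pi=\varrho_d^2+o(1)$, which gives (ii). Finally, the span of the first
$d$ eigenfunctions converges to $\spn\{u_1,\dots,u_d\}$, which is within $\sqrt{c_d}+o(1)$ of every point
of the unit ball of $H_C$. This gives (iii).
\end{proof}

The loss disappears under the classical assumptions.

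\begin{thm}\label{thm:rate}
Let $Ce_j=j^{-2s}e_j$ for an orthonormal basis $(e_j)$, with $s>1/2$. Suppose that, for some $r>1/2$ and
$K_0$, and uniformly in $f\in H$,
\[
\|f\|_\Gamma^2\asymp\sum_jj^{-2r}\ip f{e_j}^2,\qquad\E\ip Xf^4\le K_0\|f\|_\Gamma^4 .
\]
Then the estimator \eqref{eq:rule} satisfies
$\|\widehat\beta_n-\beta\|=O_\PP\big(n^{-s/(2s+2r+1)}\big)$, uniformly over $\|\beta\|_{H_C}\le1$.
\end{thm}

This is the minimax rate of the problem, see \cite{HH,CJ}. The rule \eqref{eq:rule} does not use $r$, and
by Theorem~\ref{thm:cons} the estimator remains consistent for $P_S\beta$ when both assumptions fail.

\appendix

\section{Weak-type estimates}\label{app:weak}

\begin{lem}\label{lem:weak}
\begin{itemize}
\item[(i)] $[U+V]\le2[U]+2[V]$.
\item[(ii)] If $\E[V^2\mid\mathcal F]\le U^2$ for some $\sigma$-field $\mathcal F$, then $[V]\le2[U]$.
\item[(iii)] If $\xi$ is a centred normal variable, of any variance, then
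$\PP(|1+\xi|\le\delta)\le\delta$ for $\delta>0$.
\item[(iv)] If $\xi$ is a centred Gaussian vector in a Hilbert space and $\E\|\xi\|^2=1$, then
$\PP(\|\xi\|\le\delta)\le\sqrt e\,\delta$.
\item[(v)] If $G$ is a $k\times d$ standard Gaussian matrix, $k\le d$, and $x\in\R^k$, then
$[\,\|G^+x\|\,]\le2\|x\|/\sqrt{d-k+1}$.
\item[(vi)] Let $Y$ be a random operator and $A$ a fixed Hilbert--Schmidt operator on the same separable
Hilbert space, with values in Hilbert spaces. If $[\,\|Yx\|\,]\le\|Ax\|$ for every $x$, then
$[\,\|Y\|_\HS]\le8\|A\|_\HS$.
\end{itemize}
\end{lem}

\begin{proof}
(i) is a union bound. For (ii),
\[
\PP(|V|>t)\le\E\min\{1,U^2/t^2\}=t^{-2}\int_0^t2s\,\PP(|U|>s)\,ds\le2[U]/t .
\]

(iii) For $\delta<1$ the probability is at most $1/2$, so we may assume $\delta<1/2$. The density of $\xi$
at a point $x$ with $|x|\ge1/2$ is at most $1/(|x|\sqrt{2\pi e})<1/2$, and the interval has length
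$2\delta$.

(iv) If $\lambda_j$ are the eigenvalues of the covariance of $\xi$, then
\[
\E e^{-\|\xi\|^2/(2\delta^2)}=\prod_j(1+\lambda_j/\delta^2)^{-1/2}\le(1+\delta^{-2})^{-1/2}\le\delta ,
\]
and Markov's inequality applies.

(v) The variable $\|G^+x\|^2=x^T(GG^T)^{-1}x$ has the law of $\|x\|^2/\chi^2_{d-k+1}$
\cite[Theorem 3.2.12]{Muir}. Now use (iv).

(vi) By monotone convergence we may assume that the domain has finite dimension. Let $\zeta$ be a
standard Gaussian vector in it, independent of $Y$. By (iv), given $Y\ne0$, we have
$\|Y\zeta\|>\|Y\|_\HS/4$ with probability at least $1/2$. Hence
\[
\PP(\|Y\|_\HS>t)\le2\,\PP(\|Y\zeta\|>t/4)\le8\,\E\|A\zeta\|/t\le8\|A\|_\HS/t.\qedhere
\]
\end{proof}

\section{Vectors in general position}\label{app:generic}

\begin{lem}\label{lem:generic}
Consider countably many random subspaces $D$, each of finite dimension at least $j$. Suppose that
$P_Du_1,\dots,P_Du_{j-1}$ are almost surely linearly independent for each of them. Then the set of
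$u\in H$ such that $P_Du_1,\dots,P_Du_{j-1},P_Du$ are almost surely linearly independent for each $D$ is
dense in $H$. It is also invariant under multiplication by nonzero scalars.
\end{lem}

\begin{proof}
Let $\xi$ be a Gaussian element of $H$ with injective covariance, independent of the subspaces. Given
$D$, the vector $P_D\xi$ has a density on $D$, so it almost surely avoids a given proper subspace. By
Fubini's theorem, almost every value of $\xi$ has the required property, and the law of $\xi$ has full
support. The last assertion is clear.
\end{proof}

\section{The rate of convergence}\label{app:rate}

We prove Theorem~\ref{thm:rate}. We use two standard facts on a standard Gaussian matrix $G$ with $d$
columns. If it has $2d$ rows, its smallest singular value exceeds $\sqrt d/5$ with probability tending to
one as $d\to\infty$ \cite[Theorem II.13]{DS}. For every matrix $A$,
$\E\|AG\|\le\|A\|_\HS+\sqrt d\,\|A\|$ \cite[Proposition 10.1]{HMT}, and this extends to Hilbert--Schmidt
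operators by truncation.

Put $p=2s+2r>2$ and $m=n^{1/(p+1)}$. In the order $\preceq$, the operator $M$ lies between two positive
multiples of $\operatorname{diag}(j^{-p})$, so $\mu_j\asymp j^{-p}$.

\emph{The design.} Fix $\eta>0$, and put $\kappa=\eta m^{-p}$ and $Y=(M+\kappa)^{-1/2}C^{1/2}X$. Then
$\E\|Y\|^2=\sum_j\mu_j/(\mu_j+\kappa)=O(m)$, and $\E\|Y\|^4\le K_0(\E\|Y\|^2)^2$ by Minkowski's inequality.
Therefore
\[
\E\big\|(M+\kappa)^{-1/2}(\widehat M-M)(M+\kappa)^{-1/2}\big\|_\HS^2\le\E\|Y\|^4/n=O(m^2/n)\to0 .
\]
So, with probability tending to one,
\begin{equation}\label{eq:sandwich}
\tfrac12(M+\kappa)\preceq\widehat M+\kappa\preceq\tfrac32(M+\kappa).
\end{equation}
Given any $c_1>0$, a small $\eta$ in \eqref{eq:sandwich} gives $\mu_j/4\le\widehat\mu_j\le2\mu_j$ for all
$j\le c_1m$. Taking $c_1$ large, we find that $d=\widehat d_n\asymp m$ and
$\widehat\mu_{2d}\asymp m^{-p}$, with probability tending to one. Let $k=\lfloor c_2m\rfloor$, with
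$c_2>0$ so small that $k\le d/2$ on this event. Then $\widehat\mu_{k+1}=O_\PP(m^{-p})$. Moreover
$\widehat\tau_k\le\tr\widehat M(I-\Pi_k)$, where $\Pi_k$ is computed from $M$, and the right-hand side has
mean $\tau_k$. Thus $\widehat\tau_k=O_\PP(m^{1-p})$.

From now on $\kappa=m^{-p}$. By \eqref{eq:sandwich}, $\widehat\Sigma_\kappa\preceq2\Sigma_\kappa$, and
$\Sigma_\kappa$ is dominated by a multiple of $\operatorname{diag}(j^{-2s}\min\{1,(j/m)^p\})$. Hence
\begin{equation}\label{eq:sigma}
\|\widehat\Sigma_\kappa\|=O_\PP(m^{-2s}),\qquad\tr\widehat\Sigma_\kappa=O_\PP(m^{1-2s}).
\end{equation}

\emph{The coefficients.} Condition on the curves, and write $\widehat\beta_n=W\widehat a$ and
$z=\beta-\widehat\beta_n$. Applied to $\widehat\Gamma$, \eqref{eq:compare} provides $a_0$ with
$\|a_0\|^2=O_\PP(1/m)$ and $\|\beta-Wa_0\|_{\widehat\Gamma}^2=O_\PP(m^{-p})$. The noise term in
\eqref{eq:noise} satisfies $\E\|\nu\|_{\widehat\Gamma}^2=\sigma^2d/n=O(m^{-p})$. Hence
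$\|z\|_{\widehat\Gamma}^2$ and $\|W(\widehat a-a_0)\|_{\widehat\Gamma}^2$ are both $O_\PP(m^{-p})$. By
\eqref{eq:split} with $2d$ in place of $k$,
$W^*\widehat\Gamma W\succeq(d\,\widehat\mu_{2d}/25)\,I$ with probability tending to one. It follows that
$\|\widehat a\|^2=O_\PP(1/m)$.

\emph{The error.} Apply \eqref{eq:ridge} to $\widehat\Gamma$, with $L=I$:
\[
\|z\|\le\big(\|\widehat\Sigma_\kappa\|/\kappa\big)^{1/2}\|z\|_{\widehat\Gamma}+\|B\beta\|+\|BW\|\,\|\widehat a\| .
\]
Since $BCB^*\preceq\widehat\Sigma_\kappa$, we have $\|B\beta\|\le\|\widehat\Sigma_\kappa\|^{1/2}$ and
$\E\|BW\|\le(\tr\widehat\Sigma_\kappa)^{1/2}+(d\,\|\widehat\Sigma_\kappa\|)^{1/2}$. By \eqref{eq:sigma}, each
of the three terms is $O_\PP(m^{-s})$, uniformly over $\|\beta\|_{H_C}\le1$. \qed

\end{document}
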